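# Gallager codes with arbitrarily many steps of replica symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular Gallager codes are predicted to have a completely frozen glassy phase, described exactly by one step of replica symmetry breaking. We prove that this prediction fails at high rate. Fix the variable degree $l\ge3$, and let the check degree $k$ be large but finite. On the binary symmetric channel with flip probability at least $C(\log k)^{1/(l-1)}k^{-l/(l-1)}$, the model does not freeze at any temperature. For any fixed flip probability and any $r$, a suitable change of the channel on a fraction $O(1/k)$ of the symbols produces at least $r$ steps of replica symmetry breaking at all sufficiently low temperatures. If $l$ is large too, and $k$ is large in terms of $l$, the channel and the temperature can be tuned so that the rescaled overlap distribution approximates any prescribed law on $[0,1]$.

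## 1 Introduction

A Gallager code [1] is the set of solutions of a sparse random system of parity checks. Once a codeword has crossed a noisy channel, the receiver's knowledge of it is a Gibbs measure on the code, in a random magnetic field [2]. Optimal bit decoding corresponds to temperature one. The search for the most likely codeword corresponds to temperature zero.

Montanari [3] proposed a complete phase diagram for this model. When both degrees diverge at fixed rate, it freezes like the random energy model [4]. For finite degrees he found a one-step replica symmetry breaking solution with the same behaviour. Above the noise threshold and below a critical temperature, the entropy is zero and the overlap takes two values, the larger being $q_{EA}=1$. He argued that this solution is exact, and left open whether other symmetry-breaking solutions exist. One-step solutions have since been studied for several families of codes and channels [5, 6, 7], and for multi-index matching [8].

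Rigorous work on the replica solution has concentrated on temperature one [9, 10], where replica symmetry is not broken. Expansion has been used to prove spin-glass order when the checks are soft [11]. For a class of diluted models with soft interactions, the Mézard–Parisi formula is now a theorem [12]; it optimizes over hierarchies of every depth. One-step breaking has been proved for random regular NAE-SAT [13], and arbitrarily many steps are known to occur in fully connected models [14, 15]. We know of no earlier work that finds more than one step in the equilibrium measure of a regular Gallager code.

Here we show that the frozen one-step solution is not exact in general. For every variable degree $l\ge3$ and all large check degrees, freezing can be absent and the number of steps can exceed any given bound. When $l$ is also large, the rescaled order parameter can be close to any prescribed one.

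The reason is that, at high rate, a low-energy codeword differs from the received word in about as many places as there are checks. A very small fraction of unreliable symbols can therefore carry most of the corrections. More reliable symbols are used only for the checks that remain. Each group of symbols then forms a glass of its own, on its own scale.

Section 2 defines the model and states the results. Section 3 collects properties of the Tanner graph. Section 4 treats the binary symmetric channel, and Section 5 constructs the hierarchy of states. In Section 6 we solve a limit of large $l$, which behaves like a generalized random energy model [16, 17]. Section 7 discusses the scope of the results. The random graph estimates are in the appendices.

## 2 The model

### 2.1 Codes and channels

Let $H$ be uniform among the $M\times N$ binary matrices with $k$ ones in each row and $l\ge3$ ones in each column, so that $kM=lN$. Columns are *variables* and rows are *checks*. We always let $N\to\infty$ first, with all other parameters fixed. "With high probability" (whp) refers to this limit. Excluding repeated rows, as in [3], removes an event of vanishing probability.

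Write codewords as spin configurations $\sigma\in\{\pm1\}^N$. The Gibbs measure gives a codeword a weight proportional to $\exp(\beta\sum_ih_i\sigma_i)$. The fields $h_i$ are i.i.d., and they describe a symmetric channel when their law satisfies $p_h(-h)=e^{-2h}p_h(h)$.

We use the following *perturbed binary symmetric channels*. Fix $0<p<1/2$ and positive numbers $(d_j,b_j,\tau_j)_{j\le r}$, and put
$$b_{r+1}=\log\frac{1-p}{p},\qquad \tau_{r+1}=0 .$$
Each variable belongs independently to the class $V_j$ with probability $d_j/k$, for $j\le r$. Otherwise it belongs to the *bulk* $V_{r+1}$. For $i\in V_j$,
$$h_i=\tfrac12\varepsilon_ic_i,\qquad c_i=b_j+\tfrac12\varepsilon_i\tau_j^2-\tau_jg_i. \tag{2.1}$$
Here $\varepsilon_i=\pm1$ equals $-1$ with probability $1/(1+e^{b_j})$, and $g_i$ is an independent standard Gaussian.

Within a class, $h_i$ is the sum of the field of a binary symmetric channel and an independent Gaussian whose mean equals its variance. Both laws are symmetric, and symmetry is preserved by convolutions and mixtures. For $r=0$ we recover the binary symmetric channel with flip probability $p$.

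### 2.2 Patterns

We identify sets with their indicator vectors. Let $e=\{i:\varepsilon_i=-1\}$, and let $s=He \pmod 2$ be the *syndrome*. We call its elements the *odd checks*.

A configuration $\sigma$ is a codeword exactly when $y=\{i:\sigma_i\ne\varepsilon_i\}$ satisfies $Hy=s$. Such a set $y$ is a *pattern*. Its Gibbs probability is $e^{-\beta c(y)}/Z$, where $c(y)=\sum_{i\in y}c_i$. We write
$$g(y)=\sum_{i\in y}g_i,\qquad y^{(j)}=y\cap V_j,\qquad V_{\le j}=V_1\cup\dots\cup V_j .$$

For two codewords with overlap $q=N^{-1}\sum_i\sigma_i\sigma_i'$, define
$$\Delta=\frac k2(1-q)=\frac{l\,|y\triangle y'|}{M}.$$
Brackets $\langle\cdot\rangle$ denote the average over independent Gibbs samples $y,y'$. The law of $\Delta$ is taken under $\mathbb E\langle\cdot\rangle$.

Fix $j\le r$. Let $\chi$ map patterns to subsets of $V_j$, and suppose that $\chi$ does not depend on the $g_i$. Gaussian integration by parts, symmetrized in the two replicas, gives
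$$\mathbb E\langle g(\chi(y))\rangle=\frac{\beta\tau_j}{2}\,\mathbb E\Big\langle\sum_{i\in V_j}\big(\chi_i(y)-\chi_i(y')\big)(y_i-y_i')\Big\rangle. \tag{2.2}$$
In particular,
$$\mathbb E\langle g(y^{(j)})\rangle=\frac{\beta\tau_j}{2}\,\mathbb E\big\langle|(y\triangle y')\cap V_j|\big\rangle. \tag{2.3}$$
Since $\sum_i|g_i|$ has $L^2$ norm $O(M)$, events of vanishing probability contribute $o(M)$ to these expectations.

### 2.3 Results

**Theorem 1.** *For every $l\ge3$ there is $C$ with the following property. Consider the binary symmetric channel, with*
$$k\ge C,\qquad C(\log k)^{1/(l-1)}k^{-l/(l-1)}\le p<\tfrac12 .$$
*Put $\varphi=(1-(1-2p)^k)/2$. Then whp the received word has at least $2^{\lfloor\varphi N/2k\rfloor}$ nearest codewords.*

If there are $e^{cN}$ ground states, no codeword has Gibbs probability above $e^{-cN}$, at any temperature. The entropy is then at least $cN$. Counting the points of a Hamming ball also shows that whp the overlap stays bounded away from $1$. Thus there is no frozen phase.

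The next theorem is our main result.

**Theorem 2.** *Let $l\ge3$, $r\ge1$ and $0<p<1/2$. There are channel parameters $(d_j,b_j,\tau_j)_{j\le r}$, a constant $c>0$, and disjoint compact intervals $I_0>I_1>\dots>I_r$, all independent of $k$, such that the following holds for all sufficiently large $k$ and all $\beta\ge\beta_0(k)$.*

*(a) Whp there is a set of codewords of Gibbs mass $1-o(1)$ on which $\Delta$ takes values only in $I_0\cup\dots\cup I_r$. On this set, each relation $\Delta\in I_j\cup\dots\cup I_r$ is an equivalence relation.*

*(b) For $0\le j\le r$, we have $\liminf_{N}\mathbb E\langle\mathbf 1\{\Delta\in I_j\}\rangle\ge c/\beta$.*

*(c) Whp there are at least $e^{cM}$ ground states.*

So the relevant codewords form a tree, and two replicas branch at each of its levels with positive probability. Every limit of the overlap distribution has at least $r+1$ points in its support. A solution with fewer than $r$ steps of replica symmetry breaking allows at most $r$ points.

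**Theorem 3.** *Let $0<p<1/2$, let $\nu$ be a probability law on $[0,1]$, and let $\theta>0$. For all sufficiently large $l$ and all $k\ge k_0(l)$, there are a channel of the form (2.1) and an inverse temperature $\beta$ such that every limit of the law of $\Delta$ is within Wasserstein distance $\theta$ of $\nu$. The numbers $r,d_1,\dots,d_r$ do not depend on $k$.*

## 3 The Tanner graph

A variable is *inside* a set of checks if all its neighbours belong to that set. A *matching* is a set of variables no two of which share a check. Every set $y$ contains a matching of size at least
$$|y|-\big(l|y|-|Hy|\big). \tag{3.1}$$
Indeed, a check with $\mu\ge1$ neighbours in $y$ contributes at least $\mu-1$ to $l|y|-|Hy|$, and it suffices to delete $\mu-1$ of these neighbours.

A set $W$ of variables is *$\eta$-dense* if, for any two sets $A,T$ of at least $\eta M$ checks each, some variable of $W$ has one neighbour in $A$ and its other neighbours in $T$. We allow $A=T$. We write $\operatorname{span}V$ for the span over $\mathbb F_2$ of the columns in $V$.

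In Lemmas 1, 3, 4 and 5, the sets $W$ and $V$ are independent of $H$. These four lemmas are proved in Appendix A.

**Lemma 1.** *Suppose $|W|\eta^{l+1}\ge80\,lM$. Then whp $W$ is $\eta$-dense. Moreover, every set of $fM$ checks with $f\ge\eta$ has at least $|W|f^{l+1}/(10l)$ variables of $W$ inside it.*

The next lemma is deterministic. It lets us satisfy the checks exactly.

**Lemma 2.** *Let $W\subset V$ be $\eta$-dense, with $\eta M\ge1$, and let $t\in\operatorname{span}V$. There are a matching $y^0\subset W$ inside $t$ and a set $y\subset V$ such that $Hy=t$ and $|y\triangle y^0|\le5l\eta M$.*

*Proof.* Choose variables of $W$ inside the uncovered part of $t$ until fewer than $\eta M$ checks remain. This gives $y^0$. The remainder $t'=t+Hy^0$ lies in $\operatorname{span}V$.

Fix a set $T$ of $\lceil\eta M\rceil$ checks. By density, all but fewer than $\eta M$ checks $a\notin T$ have a neighbour $i(a)\in W$ whose other neighbours lie in $T$. Add the exceptional checks to $T$, and call the result $T'$. Then $|T'|\le3\eta M$.

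Define a linear map $\Pi:\mathbb F_2^M\to\mathbb F_2^{T'}$ as follows. It fixes the unit vectors of $T'$, and it adds the column $H_{i(a)}$ to the unit vector of each $a\notin T'$. For every $v$, the vector $v+\Pi v$ is a sum of at most $|v|$ columns of $W$.

The vector $\Pi t'$ lies in the span of the vectors $\Pi H_i$, $i\in V$, so it is a sum of at most $|T'|$ of them. Each $\Pi H_i$ is a sum of at most $l+1$ columns of $V$. Therefore $t'$ is a sum of at most $\eta M+3(l+1)\eta M\le5l\eta M$ columns of $V$. ∎

Suppose that $|V|\ge N/2$ and that $k$ is large. Lemma 1 then applies to $V$ with $\eta=k^{-1/(2l)}$. Consequently, whp every $y\subset V$ that has minimal size among the subsets of $V$ with its syndrome satisfies
$$l|y|-|Hy|\le5l^2k^{-1/(2l)}M. \tag{3.2}$$

**Lemma 3.** *Let $|V|\ge dM/(2l)$, and let $k$ be large in terms of $d$. Then whp $\operatorname{span}V$ has codimension at most $2^{-\lfloor d/8l\rfloor}M$.*

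**Lemma 4.** *Let $|V|\le dM$, with $d$ large in terms of $l$. Then whp every $x\subset V$ with $|x|\le d^{-5}M$ satisfies $|Hx|\ge|x|/2$.*

Lemma 4 is the usual expansion estimate [18]. What matters below is that its scale is polynomial in $d$, while the codimension in Lemma 3 is exponentially small.

**Lemma 5.** *There is $A=A(l)$ with the following property. Let $k\ge A$, $|V|\ge N/2$, $k\alpha^{l-1}\ge A\log k$, and $n=\lfloor\alpha M\rfloor$. Then whp, for every matching $y\subset V$ of size $n$, at least $2^n$ matchings in $V$ cover exactly the same checks as $y$.*

## 4 The absence of freezing

We prove Theorem 1. On the binary symmetric channel, nearest codewords correspond to patterns of minimal size. Let $y$ be such a pattern. By Chebyshev's inequality, whp
$$|s|=(\varphi+o(1))M,\qquad l|e|=(kp+o(1))M .$$
We claim that
$$l|y|-|s|\le\Big(\frac{\varphi}{4l}+o(1)\Big)M. \tag{4.1}$$

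Suppose first that $kp\le1/(8l)$. Then $\varphi\ge kp-(kp)^2\ge kp/2$. Since $|y|\le|e|$, the left side of (4.1) is at most $((kp)^2+o(1))M$, and $(kp)^2\le\varphi/(4l)$. If instead $kp>1/(8l)$, then $\varphi\ge1/(16l)$, and (4.1) follows from (3.2) for large $k$.

Since $|y|\ge|s|/l$, equations (3.1) and (4.1) show that $y$ contains a matching $x$ of size $n=\lfloor\varphi M/2l\rfloor$. We have $\varphi\ge\min\{kp/2,1/(16l)\}$, so Lemma 5 applies with $\alpha=\varphi/(2l)$ when $C$ is large. It gives $2^n$ matchings $x'$ with $Hx'=Hx$. The sets $(y\setminus x)\triangle x'$ are distinct patterns of size at most $|y|$, so all of them are minimal. ∎

## 5 Many steps of replica symmetry breaking

We prove Theorem 2. The mean costs $b_j$ will increase rapidly with $j$, which separates the scales of the classes. The disorder strengths $\tau_j$ will decrease rapidly, which separates their branching probabilities.

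### 5.1 The parameters

Given $d_1,\dots,d_r$, define
$$\rho_j=2^{-\lfloor d_j/8l\rfloor},\qquad a_j=10l\rho_j,\qquad\delta_j=d_j^{-5},\qquad\eta_j=d_j^{-1/(2l)},$$
$$b_j=\frac{\rho_jb_{j+1}}8,\qquad\tau_j=\frac{b_j}{\log^2d_j},\qquad C_j=4j\,d_j^5\log d_j .$$
For $j\le r+1$, let
$$\alpha_j=\frac1{10l}\,e^{-2(d_1+\dots+d_{j-1})} .$$
Put $a_0=4$ and $\delta_{r+1}=0$.

Choose $d_1,\dots,d_r$ in this order, each sufficiently large in terms of $l$, $p$ and the earlier ones. We can ensure that $d_j\ge2d_{j-1}$, that $\tau_j\le1$, and that
$$2a_j<\delta_j<a_{j-1},\qquad a_j\log d_j+\frac1{d_j}\le\alpha_j,\qquad10l\eta_j\log^2d_j+\frac1{d_j}\le\frac{\alpha_j}2, \tag{5.1}$$
$$\frac{C_{j-1}}{\tau_{j-1}}\le\frac{\alpha_j}{2\tau_j}\qquad(j\ge2). \tag{5.2}$$
For (5.2), note that $\tau_j/\tau_{j-1}=8\log^2d_{j-1}/(\rho_{j-1}\log^2d_j)$ tends to zero as $d_j\to\infty$. In particular the $\tau_j$ decrease. The intervals of the theorem are
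$$I_j=[\,l\delta_{j+1},\,la_j\,],\qquad 0\le j\le r.$$

Now take $k$ large. Whp $|V_j|=(1+o(1))d_jM/l$ and $|V_{\le j}|\le d_jM$ for $j\le r$. Whp the following also hold.

1. The span of $V_j$ has codimension at most $\rho_jM$.
2. Every $x\subset V_{\le j}$ with $|x|\le\delta_jM$ satisfies $|Hx|\ge|x|/2$.
3. Every pattern satisfies $|y\setminus V_{\le j-1}|\ge2\alpha_jM$. This holds also for $j=r+1$.
4. The set $W_j=\{i\in V_j:g_i\ge5\}$ is $\eta_j$-dense.
5. Every $x\subset V_j$ satisfies $\sum_{i\in x}(|g_i|+1)\le|x|\log d_j+M/d_j$.

Properties 1, 2 and 4 follow from Lemmas 3, 4 and 1. Property 5 follows from the law of large numbers, applied to the terms that exceed $\log d_j$.

For Property 3, a check has no neighbour in $V_{\le j-1}$ with probability at least $10l\alpha_j$. Given this, it is odd with probability at least $1/3$. By Chebyshev's inequality there are whp at least $2l\alpha_jM$ such odd checks, and a pattern must touch each of them.

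Properties 1–3 do not involve the $g_i$. Property 5 gives, for $x\subset V_j$,
$$\sum_{i\in x}|c_i-b_j|\le\frac{b_j|x|}2+\frac{\tau_jM}{d_j}. \tag{5.3}$$

### 5.2 Low-energy patterns

Let $\zeta=\tau_r\alpha_r/2$, and let $\mathcal L$ be the set of patterns whose cost is within $\zeta M$ of the minimum. Its complement has Gibbs mass at most $2^Ne^{-\beta\zeta M}$, which tends to zero for $\beta\ge k/\zeta$.

Let $\mathcal A$ be the set of patterns such that
$$|y^{(j)}|\le M,\qquad|y\setminus V_{\le j}|\le2\rho_jM\qquad(1\le j\le r).$$
Unlike $\mathcal L$, this set does not depend on the $g_i$.

**Lemma 6.** *Under Properties 1–5, every $y\in\mathcal L$ belongs to $\mathcal A$ and satisfies $g(y^{(j)})\ge2\alpha_jM$ for all $j\le r$.*

*Proof.* Consider the columns of $y\setminus V_j$ modulo $\operatorname{span}V_j$. By Property 1, their sum equals the sum over a subset $x\subset y\setminus V_j$ with $|x|\le\rho_jM$. Hence $x\cup x'$ is a pattern for some $x'\subset V_j$ with $|x'|\le M$.

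We compare the two costs, using (5.3) and the bounds $\zeta\le\tau_i\le\tau_1\le b_j$:
$$b_jM\ge c(y\setminus x)-c(x')\ge\frac{b_{j+1}}2\big(|y\setminus V_{\le j}|-\rho_jM\big)-3b_jM .$$
Since $b_{j+1}=8b_j/\rho_j$, this gives $|y\setminus V_{\le j}|\le2\rho_jM$. Property 3 and (5.1) now imply that $n=|y^{(j)}|$ is at least $\alpha_jM$.

Next apply Lemma 2 to $t=Hy^{(j)}$, with $V=V_j$ and $W=W_j$. It gives a replacement for $y^{(j)}$ with exactly the same syndrome. Its matching has at most $\min\{n,M/3\}$ variables, each of cost at most $b_j-4\tau_j$. By (5.3) and (5.1), the remaining $5l\eta_jM$ changes cost at most $\tau_j\alpha_jM/2$. As $y\in\mathcal L$, we obtain
$$c(y^{(j)})\le(b_j-4\tau_j)\min\{n,M/3\}+\tau_j\alpha_jM .$$
Combined with $c(y^{(j)})\ge b_jn/2-\tau_jM/d_j$, this gives $n\le M$. Combined with $c(y^{(j)})\ge(b_j-\tau_j)n-\tau_jg(y^{(j)})$, it gives
$$g(y^{(j)})\ge3n-\alpha_jM\ge2\alpha_jM. \qquad ∎$$

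### 5.3 The tree of states

Let $y,y'\in\mathcal A$, and put $x=(y\triangle y')\cap V_{\le j}$. The two patterns have the same syndrome, so
$$|Hx|\le l\,|(y\triangle y')\setminus V_{\le j}|\le4l\rho_jM .$$
By Property 2, either $|x|\le8l\rho_jM$ or $|x|>\delta_jM$. Hence
$$|y\triangle y'|\le a_jM\qquad\text{or}\qquad|(y\triangle y')\cap V_{\le j}|>\delta_jM. \tag{5.4}$$
Also $|y\triangle y'|\le a_0M$. Thus $\Delta\in I_0\cup\dots\cup I_r$.

Since $2a_j<\delta_j$, the triangle inequality and (5.4) show that $|y\triangle y'|\le a_jM$ is an equivalence relation on $\mathcal A$. We call its classes the *states of level $j$*. This proves part (a).

### 5.4 The branching probabilities

Put $m_j=\mathbb E\langle\mathbf 1\{|y\triangle y'|>a_jM\}\rangle$. We claim that, for $1\le j\le r$,
$$\frac{\alpha_j}{\beta\tau_j}-o(1)\le m_j\le\frac{C_j}{\beta\tau_j}+o(1). \tag{5.5}$$

For the upper bound, Property 5 and Lemma 6 give $\mathbb E\langle g(y^{(i)})\rangle\le2M\log d_i$ for large $N$. By (5.4) and (2.3),
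$$\delta_jM\,(m_j-o(1))\le\sum_{i\le j}\frac{4M\log d_i}{\beta\tau_i}\le\frac{4jM\log d_j}{\beta\tau_j}.$$

For the lower bound, choose a representative of each state of level $j$ without looking at the $g_i$. For $y\in\mathcal A$, let $\chi(y)$ be the part in $V_j$ of the representative of its state. Put $\chi(y)=\emptyset$ if $y\notin\mathcal A$ or if Property 2 fails.

For $y\in\mathcal L$, the set $\chi(y)$ differs from $y^{(j)}$ in at most $a_jM$ places. Lemma 6, Property 5 and (5.1) give
$$g(\chi(y))\ge2\alpha_jM-a_jM\log d_j-M/d_j\ge\alpha_jM .$$
On the other hand, the sum in (2.2) is at most $2M$, and it vanishes when $y$ and $y'$ belong to the same state. Therefore
$$\alpha_jM-o(M)\le\beta\tau_jM\,(m_j+o(1)),$$
which completes the proof of (5.5).

We have $m_0=o(1)$. By (5.2) and (5.5), for $1\le j\le r$, the probability that $\Delta\in I_{j-1}$ is
$$m_j-m_{j-1}+o(1)\ge\frac{\alpha_j}{2\beta\tau_j}-o(1).$$
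The probability that $\Delta\in I_r$ is $1-m_r$, which exceeds $1/2$ for large $\beta$. This proves part (b).

Finally, let $y$ be a ground state. Its bulk part has at least $2\alpha_{r+1}M$ elements, by Property 3. All bulk variables have the same positive cost, so this part has minimal size among the subsets of the bulk with its syndrome. By (3.1) and (3.2), it contains a matching of size $\lfloor\alpha_{r+1}M\rfloor$ when $k$ is large. Lemma 5, with $V=V_{r+1}$, now gives part (c) as in Section 4. ∎

## 6 The large $l$ limit

We prove Theorem 3. All variables will share a large common cost, which forces a typical pattern to be nearly a perfect matching of the odd checks. For large $l$ this matching problem can be solved by first and second moments. As in [17], the tree structure comes out of entropy constraints on parts of a configuration.

### 6.1 The parameters

After an approximation with error $\theta/2$, we may assume that
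$$\nu=\sum_{j=0}^r(m_{j+1}-m_j)\,\delta_{1-2U_j},$$
where $\delta$ now denotes a point mass, and
$$0=m_0<m_1<\dots<m_{r+1}=1,\qquad0=U_0<\dots<U_r<\tfrac12,\qquad1-2U_r\le\theta/4 .$$

Define the strictly convex function
$$\Lambda(u)=\int_0^u\log\frac1{1/2-v}\,dv\qquad(0\le u\le\tfrac12),$$
and extend it by a constant beyond $1/2$. It is the exponential cost of placing $uM$ random edges on distinct odd checks, when half of the checks are odd. For $1\le j\le r$, put
$$u_j=U_j-U_{j-1},\qquad\kappa_j=\frac{\Lambda(U_j)-\Lambda(U_{j-1})}{u_j},\qquad\lambda_j=\frac1{m_j}-\frac1{m_{j+1}}>0 .$$

Whenever $0\le w_j\le u_j$ for all $j$, we have
$$\sum_j\kappa_jw_j\ge\Lambda\Big(\sum_jw_j\Big). \tag{6.1}$$
Equality holds only at the $r+1$ vectors $(u_1,\dots,u_J,0,\dots,0)$. Indeed, the $\kappa_j$ increase strictly. At fixed $\sum_jw_j$, the left side is therefore uniquely minimized by filling the classes in order. Its minimum is the piecewise linear interpolation of $\Lambda$ at the points $U_j$.

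Let $\tau$ be small and $B$ large. Set
$$\bar\kappa_j=\kappa_j+\frac{\tau^2m_j^2}2,\qquad\pi_j=\frac{\kappa_j}{m_j}+\tau^2m_j-\sum_{i=j}^r\lambda_i\Lambda'(U_i).$$
We choose the temperature and the channel by
$$\beta=\frac{lB+\log k}{b_{r+1}},\qquad d_j=le^{l\bar\kappa_j},\qquad b_j=\frac{l(B+\pi_j)}\beta,\qquad\tau_j=\frac{\tau\sqrt l}\beta .$$

The limits are taken in the order $N\to\infty$, $k\to\infty$, $l\to\infty$, $B\to\infty$, $\tau\to0$. The symbols $o_k(1)$, $o_l(1)$, $o_B(1)$ and $o_\tau(1)$ denote deterministic errors that vanish once the limits up to the indicated one have been taken.

For $j\le r$, we have whp $|V_j|=(1+o(1))Me^{l\bar\kappa_j}$, and
$$\beta c_i=l(B+\pi_j)-\tau\sqrt l\,g_i+o_k(1)\qquad(i\in V_j).$$
In the bulk, $\beta c_i=lB+\log k$. Whp $|s|=(1/2+o_k(1))M$.

### 6.2 The free energy

Call a pattern *tight* if $l|y|\le(1/2+B^{-1/2})M$. For $j\le r$, define $v_j$, $X_j$ and $z_j$ by
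$$v_j=\frac{l|y^{(j)}|}M,\qquad X_j=v_1+\dots+v_j,\qquad g(y^{(j)})=z_j\sqrt l\,|y^{(j)}|,$$
with $z_j=0$ if $y^{(j)}$ is empty. Let
$$S_j(y)=\sum_{i\le j}v_i\Big(\bar\kappa_i-\frac{z_i^2}2\Big)-\Lambda(X_j),$$
$$F(y)=\sum_{j\le r}v_j\Big(\bar\kappa_j-\frac{z_j^2}2-\pi_j+\tau z_j\Big)-\Lambda(\tfrac12).$$
At $v_j=u_j$, $z_j=\tau m_j$, all the $S_j$ vanish and $F$ equals
$$F^*=\sum_ju_j(\kappa_j-\pi_j+\tau^2m_j)-\Lambda(\tfrac12).$$

The next two lemmas are proved in Appendix B. The *weight* of a pattern is $e^{-\beta c(y)}$.

**Lemma 7.** *Whp $Z\ge\exp M(F^*-B/2-o_l(1))$.*

**Lemma 8.** *Whp the patterns that are not tight have total weight at most $\exp M(-B/2-\sqrt B+C')$, where $C'$ does not depend on $B$, $l$ or $k$. Whp the tight patterns have the following properties.*

*(i) $S_j(y)\ge-o_B(1)$ for all $j\le r$.*

*(ii) They can be divided into polynomially many cells, such that the cell containing $y$ has total weight at most $\exp M(F(y)-B/2+o_B(1))$.*

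*(iii) For any two of them, with $w_j=l|y\cap y'\cap V_j|/M$,*
$$\sum_{j\le r}\bar\kappa_j(v_j+v_j'-w_j)-\Lambda(X_r)-\Lambda(X_r')+\Lambda\Big(\sum_{j\le r}w_j\Big)\ge-o_B(1).$$

We have $1+\sum_{i\ge j}\lambda_i=1/m_j$. Completing the square in $z_j$ and inserting the value of $\pi_j$ gives
$$\begin{aligned}F+\sum_j\lambda_jS_j=F^*&-\sum_j\lambda_j\big[\Lambda(X_j)-\Lambda(U_j)-\Lambda'(U_j)(X_j-U_j)\big]\\&-\sum_j\frac{v_j(z_j-\tau m_j)^2}{2m_j}.\end{aligned}\tag{6.2}$$
For large $B$, each bracket is nonnegative on $[0,1/2+B^{-1/2}]$ and vanishes only at $X_j=U_j$.

By (i) and (6.2), $F(y)$ is at most $F^*+o_B(1)$ minus the two sums on the right. We compare (ii) with Lemma 7. It follows that whp all but an exponentially small part of the Gibbs measure lies on tight patterns with
$$v_j=u_j+o_B(1),\qquad z_j=\tau m_j+o_B(1). \tag{6.3}$$

### 6.3 The overlap distribution

Take two tight patterns satisfying (6.3). Since $\sum_j\kappa_ju_j=\Lambda(U_r)$, property (iii) gives
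$$\sum_j\kappa_jw_j-\Lambda\Big(\sum_jw_j\Big)\le\tau^2+o_B(1).$$
By the equality cases of (6.1) and compactness, $w$ is within $o_\tau(1)$ of $(u_1,\dots,u_J,0,\dots,0)$ for a unique $J\in\{0,\dots,r\}$.

Now insert (6.3) into (2.3), where $\beta\tau_j=\tau\sqrt l$. After division by $\tau M/\sqrt l$, we obtain
$$\mathbb E\langle u_j-w_j\rangle=m_ju_j+o_B(1).$$
Hence $J<j$ has probability $m_j+o_\tau(1)$.

The bulk contributes between $0$ and $1-2U_r+o_B(1)$ to $\Delta$. The other classes contribute $2(U_r-U_J)+o_\tau(1)$. Thus, with probability tending to one,
$$|\Delta-(1-2U_J)|\le\theta/4+o_\tau(1).$$
Since $\Delta\le k$, the exceptional event does not affect the limiting Wasserstein distance. This proves Theorem 3. ∎

## 7 Discussion

The solution of [3] has two defining features: the entropy vanishes at a positive temperature, and the overlap then takes two values. Theorem 1 shows that the first can fail on the binary symmetric channel itself. Theorem 2 shows that the second can fail for every $l\ge3$, and that no fixed number of steps describes all regular Gallager codes on all symmetric channels. By Theorem 3, the rescaled overlap distributions of these models approximate every law on $[0,1]$.

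The results have the following limits.

- The check degree must be large in terms of the variable degree. In Theorem 2, our lower bound on $k$ grows like a tower of exponentials in $r$. We make no claim about the $(6,3)$ code, or about the limit of large degrees at fixed rate.
- Theorems 2 and 3 use channels built for the purpose. Theorem 1 excludes freezing on the unperturbed channel, but does not decide whether that model is replica symmetric.
- Theorem 2 bounds the number of steps from below. There may be further structure within the intervals $I_j$.

It remains open whether the pure Gaussian channel can produce more than one step, and whether a single code and channel can produce infinitely many.

## Appendix A. Estimates on the Tanner graph

We use the configuration model. Each variable has $l$ sockets, each check has $k$ sockets, and the two sets of sockets are matched uniformly. The probability of having no multiple edge tends to a positive constant, and conditioning on this event gives our ensemble. Statements that hold whp therefore carry over.

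**Proof of Lemma 1.** Fix $A,T$ with $\min\{|A|,|T|\}=fM\ge\eta M$. Expose the sockets of $\lfloor f|W|/l\rfloor$ variables of $W$, one at a time. They use at most $fkM/l$ check sockets. Each of them thus lands in a prescribed one of the sets $A,T$ with conditional probability at least $f(1-1/l)$.

Count the variables whose first socket is in $A$ and whose other sockets are in $T$. This count dominates a binomial variable of mean
$$\mu\ge\frac{|W|f^{l+1}}{5l}\ge16M .$$
It is smaller than $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-2M}$. There are at most $4^M$ pairs $(A,T)$. ∎

**Proof of Lemma 3.** Expose the columns of $V$ one at a time, and let $X$ be the codimension of their span. There are $X$ checks whose unit vectors are independent modulo this span. Given the first $l-1$ sockets of the next variable, placing the last socket at one of these checks decreases $X$, with at most one exception.

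We use $\lfloor d/8l\rfloor$ blocks of $4M$ columns, and hence at most $dM/2$ sockets. Let $x=2^{-i}$, with $1\le i\le\lfloor d/8l\rfloor$. For large $k$, and as long as $X>xM$, each column decreases $X$ with conditional probability at least $x/3$. By the law of large numbers, the $i$-th block whp brings $X$ from at most $2xM$ to at most $xM$. ∎

**Proof of Lemma 4.** Let $|x|=n$. If $x$ has $n'$ neighbours, at least $2n'-ln$ of them are hit exactly once. If $|Hx|<n/2$, it follows that more than $(l/2-1/4)n\ge5n/4$ sockets of $x$ land on a check that was hit earlier. Each socket does so with conditional probability at most $2ln/M$. The failure probability is therefore at most
$$\sum_{1\le n\le d^{-5}M}\Big(\frac{edM}n\Big)^n2^{ln}\Big(\frac{2ln}M\Big)^{5n/4}=\sum_{1\le n\le d^{-5}M}\Big(C(l)\,d\,(n/M)^{1/4}\Big)^n .$$
For large $d$, each base is at most $1/2$. The sum tends to zero by dominated convergence. ∎

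**Proof of Lemma 5.** The first step is a planting argument, in the spirit of [19].

*Independent edges.* Let $U$ be a set of $ln$ points, and let $K=\lceil4e^l\rceil$. Draw $(K+1)n$ independent uniform edges from $U^l$, and let $Y$ be the number of perfect matchings among them. Let $E$ be the event that the first $n$ edges form a perfect matching. Then $\mathbb P(E)=(ln)!/(ln)^{ln}\ge e^{-ln}$. By symmetry,
$$\binom{(K+1)n}{n}\,\mathbb P(E)\,\mathbb P(Y<2^n\mid E)=\mathbb E[Y;\,Y<2^n]\le2^n .$$
Hence $\mathbb P(Y<2^n\mid E)\le2^{-n}$.

This conditional probability does not depend on which perfect matching the first $n$ edges form. Take a fixed perfect matching and add $L$ independent groups of $Kn$ edges. The result then has fewer than $2^n$ perfect matchings with probability at most $2^{-Ln}$. We choose $L=\lceil2\log_2k\rceil+3$.

*Variables inside a matching.* Fix $y\subset V$ of size $n$, and condition on a placement of its sockets at distinct checks. Let $U$ be the set of these checks, and put $f=ln/M\ge\alpha$.

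Expose $\lfloor N/4\rfloor$ further variables of $V$. The number of sockets of $U$ that they use is hypergeometric, with mean at most $kln/4$. So, except with probability $e^{-kln/108}$, at least half of the sockets of $U$ remain free throughout. While this holds, each variable falls inside $U$ with conditional probability at least $(f/2)^l$. The corresponding binomial mean is at least
$$\frac{nkf^{l-1}}{5\cdot2^l}\ge\frac{An\log k}{5\cdot2^l}.$$
For large $A$, Chernoff's bound shows that at least $KLn$ variables of $V\setminus y$ are inside $U$, except with probability $2k^{-3n}$.

*Comparison.* Condition on the set of variables inside $U$, and take the first $KLn$ of those in $V\setminus y$. Their sockets form a uniform injection into the $(k-1)ln$ free sockets of $U$. Relative to independent uniform edges, the law of their checks has density at most
$$\Big(1-\frac{KL}{k-1}\Big)^{-lKLn}\le2^n$$
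for large $k$.

The conclusion thus fails for a given $y$ with probability at most $2k^{-3n}+2^{n-Ln}$. Since $f\ge k^{-1/2}$, there are at most $(ek/f)^n\le k^{2n}$ choices of $y$. The union bound finishes the proof. ∎

## Appendix B. Moments in the large $l$ limit

### B.1 Comparison with independent edges

We work in the configuration model and condition on the classes, the signs and the $g_i$. We may assume that the class sizes are typical and that $|e|/N=p+o_k(1)$.

Let $Y$ be a fixed set of variables with at most $KM$ sockets, where $K$ does not depend on $k$. In the *independent model*, these sockets land on independent uniform checks, and $s$ is an independent uniform vector. We claim that the true joint law of these checks and $s$ has density at most $e^{o_k(1)M}$ relative to the independent model.

For the sockets of $Y$, the density is at most $(1-K/k)^{-KM}$. Given their placement, the sockets of $e\setminus Y$ occupy a uniform subset of the free check sockets, of a density $p'\in[p/2,1/2]$. The law of this subset is at most $kM+1$ times the Bernoulli($p'$) product law.

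Under the product law, the parities at different checks are independent. All but $2KM/k$ checks have at least $k/2$ free sockets. Each value of $s$ therefore has conditional probability at most
$$(kM+1)\,2^{2KM/k}\Big(\frac{1+(1-p)^{k/2}}2\Big)^M=2^{-M}e^{o_k(1)M}.$$
This proves the claim.

### B.2 Proof of Lemma 7

We combine a second moment with concentration, following the method of [20]. Fix $0<\xi<\tau m_1$, and let
$$W_j=\{i\in V_j:g_i\ge(\tau m_j-\xi)\sqrt l\}.$$
For large $l$, whp $|W_j|\ge Me^{l(\kappa_j+\xi^2/4)}$. Put $n_j=\lfloor u_jM/l\rfloor$ and $n=\sum_jn_j$. Let $s'$ be a set of $\lceil M/2\rceil$ checks, obtained from $s$ by a fixed rule with as few changes as possible.

Work in the independent model, conditionally on $s$ and the $g_i$. Let $X$ count the matchings inside $s'$ that consist of $n_j$ variables from each $W_j$. A given set of $i$ variables is a matching inside $s'$ with a probability
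$$P_i\ge e^{-M\Lambda(li/M)} .$$
Two sets of size $n$ that share $i$ variables are both such matchings with probability $P_n^2/P_i$. By (6.1),
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_{i_1,\dots,i_r}\frac1{P_{i_1+\dots+i_r}}\prod_j\binom{n_j}{i_j}\Big(\frac{n_j}{|W_j|}\Big)^{i_j}\le\big(1+e^{-l\xi^2/4}\big)^n .$$

Let $Q$ be the largest size of a matching inside $s'$ that consists of at most $n_j$ variables from each $W_j$. Changing the checks of one variable changes $Q$ by at most one. The event $Q\ge n$ is certified by $n$ variables. For such a function of independent coordinates, Talagrand's inequality [21, Theorem 7.7.1] states that
$$\mathbb P(Q\le n-t\sqrt n)\,\mathbb P(Q\ge n)\le e^{-t^2/4}.$$
Since $\mathbb P(Q\ge n)\ge(\mathbb EX)^2/\mathbb EX^2$, we get
$$\mathbb P\big(Q\le(1-\xi)n\big)\le\exp\big(-n(\xi^2/4-e^{-l\xi^2/4})\big).$$
For large $l$ this is exponentially small, at a rate independent of $k$. By B.1, the true model whp contains such a matching $y^0$ of size at least $(1-\xi)n$. The residual syndrome $s+Hy^0$ has size $fM$, where $f=1/2-U_r+O(\xi)$.

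We now cover the residual greedily with $n'=\lfloor(f-\eta)M/l\rfloor$ bulk variables, where $\eta=k^{-1/(2l)}$. When $xM$ checks remain, Lemma 1 offers at least $Nx^{l+1}/(20l)$ choices. Since $N^{n'}/n'!\ge k^{n'}$, the number of resulting sets is at least
$$k^{n'}\exp\Big(-M\int_0^f\log\frac1x\,dx-o_l(1)M\Big).$$
Each of them has weight $k^{-n'}e^{-lBn'}$.

The syndrome that remains lies in the column space of $H$. By Lemma 2, with $V$ the set of all variables, it can be corrected by changing at most $6l\eta M$ variables. These changes alter $\beta c$ by $o_k(1)M$: we have $\eta\log k\to0$, and the Gaussian terms are bounded by the Cauchy–Schwarz inequality on $V_{\le r}$. Each final pattern arises from at most $\sum_{i\le6l\eta M}\binom Ni=e^{o_k(1)M}$ greedy sets.

Collecting the terms, and letting $\xi\to0$ after $l\to\infty$, we find
$$\frac{\log Z}M\ge-\frac B2-\sum_ju_j(\pi_j-\tau^2m_j)-\big(\Lambda(\tfrac12)-\Lambda(U_r)\big)-o_l(1).$$
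Since $\Lambda(U_r)=\sum_ju_j\kappa_j$, the right side equals $F^*-B/2-o_l(1)$. ∎

### B.3 Proof of Lemma 8

By the law of large numbers, whp $\sum_ie^{lB-\beta c_i}\le Me^{lC_0}$, where $C_0$ does not depend on $B$, $l$ or $k$. Summing over all sets of variables,
$$\sum_ye^{-\beta c(y)+l(B-C_0)|y|}=\prod_i\big(1+e^{l(B-C_0)-\beta c_i}\big)\le e^M .$$
This gives the bound for the patterns that are not tight.

In a tight pattern, mark one socket at each odd check. At most $2B^{-1/2}M$ sockets remain unmarked, and there are $e^{o_B(1)M}$ ways to choose them. Work on the event $|s|=(1/2+o_k(1))M$. In the independent model, $xM\le|s|$ given sockets land on distinct odd checks with probability $e^{-M(\Lambda(x)+o_k(1))}$.

By B.1 and the uniform continuity of $\Lambda$, we obtain the following bounds for fixed sets, each up to a factor $e^{o_B(1)M}$.

- A subset of $V_{\le j}$ with $X_jM$ sockets is contained in a tight pattern with probability at most $e^{-M\Lambda(X_j)}$.
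- A set is a tight pattern with probability at most $e^{-M\Lambda(1/2)}$.
- Two subsets of $V_{\le r}$, with $X_rM$ and $X_r'M$ sockets of which $wM$ are common, are each contained in a tight pattern with probability at most $e^{-M(\Lambda(X_r)+\Lambda(X_r')-\Lambda(w))}$. Here the common sockets are placed first.

For $j\le r$ and $v\le1$, the class $V_j$ has at most $e^{M(\bar\kappa_jv+o_l(1))}$ subsets of size $vM/l$. For the bulk, $\binom N{n'}k^{-n'}\le e^{M/l}$.

Define the cells by the sizes $|y^{(j)}|$ for $j\le r+1$, together with the integer parts of
$$G_j=g(y^{(j)})/|y^{(j)}|^{1/2}\qquad(j\le r),$$
where $G_j=0$ for an empty part. Whp all the $G_j$ are $O(\sqrt M)$, by the Cauchy–Schwarz inequality, so polynomially many cells suffice. For fixed nonempty parts, the $G_j$ are independent standard Gaussians, independent of the graph and of $s$. Since $G_j^2=Mv_jz_j^2$, prescribing their integer parts contributes a factor at most $\exp(-M\sum_jv_jz_j^2/2+o(M))$.

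We multiply these bounds. Up to factors $e^{o_B(1)M}$:

- the expected number of possible parts $y\cap V_{\le j}$ in a cell is at most $e^{MS_j}$;
- the expected weight of a cell is at most $e^{M(F-B/2)}$;
- the expected number of possible pairs of parts in $V_{\le r}$, with given sizes and intersections, is at most the exponential of $M$ times the left side of (iii).

Markov's inequality and a union bound over polynomially many cases prove (i), (ii) and (iii). ∎
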